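# Dirichlet Eigenvalue Ratios and the Growth of Cayley Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which Cayley graphs contain a finite set $S$ whose first Dirichlet eigenvalue $\lambda_S$ is small and whose $k$th Dirichlet eigenvalue $\lambda_{S,k}$ is more than twice as large. We show that in a Cayley graph of degree $d$, a single set with $0<\lambda_S\le\delta(k,\varepsilon)/d$ and $\lambda_{S,k}\ge(2+\varepsilon)\lambda_S$ forces the group to be virtually nilpotent, with structural bounds independent of $d$. These uniform bounds fail for $\varepsilon=0$. For an infinite amenable group, the upper limit of $\lambda_{S,k}/\lambda_S$ as $\lambda_S\to0$ has order $k^{2/D}$ if the growth is polynomial of degree $D$, and is at most $2$ for every $k$ otherwise.

## 1. Introduction

A random walk that is stopped when it leaves a finite set $S$ has two time scales. It leaks out at the rate $\lambda_S$, the first Dirichlet eigenvalue. The surviving part forgets its seed at the rate $\lambda_{S,2}-\lambda_S$. The set behaves like a single cluster when the second rate is the larger, that is, when

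$$\lambda_{S,2}\ge2\lambda_S.\tag{1.1}$$

The analysis of local partitioning by heat kernel pagerank in [Chung 09] is built on (1.1), which is stated there as Lemma 3.1 for all induced subgraphs. In that generality it is not correct. For large cubes in $\mathbb Z^m$, the ratio $\lambda_{S,2}/\lambda_S$ tends to $1+3/m$, so (1.1) holds with room to spare for $m\le2$ and fails for $m\ge4$. Later algorithms avoid (1.1) by allowing a larger output set [Kwok and Lau 12, Oveis Gharan and Trevisan 12].

This suggests turning the lemma into a question about the host graph. *Which graphs contain even one set with small $\lambda_S$ for which (1.1) holds with room to spare?* Such a set can be planted in any graph, by attaching a large clique. We therefore consider Cayley graphs, where all vertices look alike.

Bounds on Dirichlet eigenvalue ratios that hold for all domains go back to [Payne et al. 56], and versions for $\mathbb Z^m$ appear in [Hua et al. 17]. The closest earlier work is [Hua and Yadin 20], which proves a Yang inequality with constant $6d$ for every infinite amenable Cayley graph of degree $d$. It gives $\lambda_{S,2}\le(1+6d)\lambda_S$, and it bounds $\lambda_{S,k}/\lambda_S$ by a power of $k$ whose exponent is proportional to $d$.

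We will show that unless the group is virtually nilpotent,

$$\lambda_{S,k}<(2+\varepsilon)\lambda_S\qquad\text{whenever }|S|\ge k\text{ and }\lambda_S\le\delta(k,\varepsilon)/d.$$

Thus, for small $\lambda_S$, the bound on the ratio depends on neither $d$ nor $k$. The full statement (Theorem 4.2) is uniform in $d$ and also covers finite groups. In that form, the constant $2$ of (1.1) is exactly the threshold (Theorem 5.1). For infinite amenable groups, the limiting ratios determine whether the growth is polynomial and, if so, its degree (Theorem 7.2). They all equal $1$ if no subgroup of finite index maps onto $\mathbb Z$.

There is a parallel theorem for Cheeger ratios. It implies that the Følner function of an amenable group that is not virtually nilpotent satisfies $\mathrm{Fol}((2+\varepsilon)r)/\mathrm{Fol}(r)\to\infty$. The one-scale forms of Gromov's theorem in [Shalom and Tao 10, Breuillard et al. 12] assume a bound on the volume of a ball. Our hypotheses concern one set of arbitrary shape, and put no bound on its volume.

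The proof starts from the idea, due to [Lieb 83], of intersecting a set with a random translate of another. Intersecting $S$ with its own translates at most doubles the energy on average. If $S$ has few eigenvalues below $(2+\varepsilon)\lambda_S$, many of these intersections must be large, and the structure theory of approximate groups [Tao 08, Breuillard et al. 12] applies.

## 2. Preliminaries

Let $\Gamma$ be a group with a finite symmetric generating set $X$ that does not contain the identity $e$. The Cayley graph $G$ has edges $\{x,xs\}$ for $s\in X$, and degree $d=|X|$. We write $W$ for the transition matrix of the random walk, $L=I-W$ for the Laplacian, and $H_t=e^{-tL}$ for the heat kernel. Norms refer to counting measure, and $\|\cdot\|$ is the $\ell^2$ norm. The *energy* of a finitely supported function is

$$\mathcal E(f)=\langle f,Lf\rangle=\frac1d\sum_{x\sim y}(f(x)-f(y))^2,$$

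where the sum is over edges.

For a finite nonempty set $S$, the *Dirichlet eigenvalues* $\lambda_S=\lambda_{S,1}\le\dots\le\lambda_{S,|S|}$ are the eigenvalues of the principal submatrix $L_S$. We have $\lambda_S>0$ unless $S=\Gamma$. The *Cheeger ratio* is $h_S=|\partial S|/(d|S|)=\mathcal E(\mathbf 1_S)/|S|$, where $\partial S$ is the set of edges leaving $S$. The group is amenable if and only if $\inf_S\lambda_S=0$, or equivalently $\inf_Sh_S=0$. It has polynomial growth if and only if it is virtually nilpotent [Gromov 81].

The *autocorrelation* of $f$ is $u_f(w)=\sum_xf(x)f(xw)$. If $\|f\|=1$, then

$$1-u_f(w)=\frac12\sum_x(f(x)-f(xw))^2,\qquad\mathcal E(f)=\frac1d\sum_{s\in X}(1-u_f(s)).\tag{2.1}$$

In particular, $1-u_f(s)\le d\,\mathcal E(f)$ for each $s\in X$. If also $f\ge0$, then $0\le u_f\le1$, and so

$$\|u_f\|^2\le\sum_wu_f(w)=\|f\|_1^2\le|\operatorname{supp}f|.\tag{2.2}$$

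For a finite set $A$, let $Q(A)$ be the number of solutions in $A$ of $a^{-1}b=a'^{-1}b'$, or equivalently of $a'a^{-1}=b'b^{-1}$. Then

$$Q(A)=\|u_{\mathbf 1_A}\|^2=\sum_z|A\cap zA|^2\le|A|^3.$$

We will use the following known result. The *rank* of a group is its least number of generators.

**Theorem 2.1** ([Tao 08, Breuillard et al. 12]). *For every $K\ge1$ there is $C_0$ with the following property. If $A$ is a finite nonempty subset of a group $\Gamma$ and $Q(A)\ge|A|^3/K$, then there are subgroups $N\trianglelefteq\Gamma_0\le\Gamma$ and an element $x_0$ such that*

$$|A\cap\Gamma_0x_0|\ge|A|/C_0,\qquad|N|\le C_0|A|,$$

*and $\Gamma_0/N$ is nilpotent of rank and step at most $C_0$.*

This combines two statements. By [Tao 08, Theorems 5.2 and 4.6], applied to $A$ and $A^{-1}$, there is $K'=K'(K)$ such that at least $|A|/K'$ elements of $A$ lie in one translate of a $K'$-approximate group $P$ with $|P|\le K'|A|$. By [Breuillard et al. 12, Theorem 1.6], $P$ is covered by boundedly many cosets of a subgroup that is nilpotent of bounded rank and step modulo a normal subgroup $N\subseteq P^4$. Finally, $|P^4|\le K'^3|P|$, and a left coset of a subgroup is a right coset of a conjugate.

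We say that $\Gamma$ is *$(C,n)$-nilpotent* if there are subgroups $N\trianglelefteq\Gamma_0\le\Gamma$ such that $[\Gamma:\Gamma_0]\le C$, $|N|\le Cn$, and $\Gamma_0/N$ is nilpotent of rank and step at most $C$. Such a group is virtually nilpotent, since the centralizer of $N$ in $\Gamma_0$ is nilpotent and has finite index.

## 3. Dirichlet Eigenvalues and Intersections of Translates

A Dirichlet eigenfunction may spread its mass over many orders of magnitude. We first replace it by a nearly flat function, using a smooth form of the usual truncation by level sets.

**Lemma 3.1.** *For every $\eta>0$ there is $M=M(\eta)$ such that every finite nonempty $S\ne\Gamma$ supports a function $f\ge0$ with*

$$\|f\|=1,\qquad\mathcal E(f)\le(1+\eta)\lambda_S,\qquad\|f\|_\infty^2\,|\operatorname{supp}f|\le M.$$

*Proof.* Let $\phi\ge0$ be a unit eigenvector for $\lambda=\lambda_S$, extended by zero. Define $\ell>0$ by $2\pi^2/\ell^2=\eta$. Let $\theta(v)=v\sin(\pi\log v/\ell)$ for $1\le v\le e^\ell$, and $\theta(v)=0$ otherwise. This function is Lipschitz, and

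$$\int_0^\infty\frac{\theta(v)^2}{v^2}\frac{dv}v=\frac\ell2,\qquad\int_0^\infty\theta'(v)^2\frac{dv}v=\frac\ell2\Big(1+\frac{\pi^2}{\ell^2}\Big).$$

For $r>0$ put $f_r=r\,\theta(\phi/r)$ and $n_r=r^2|\{x:\phi(x)>r\}|$. Then

$$\int_0^\infty\|f_r\|^2\frac{dr}r=\frac\ell2,\qquad\int_0^\infty n_r\frac{dr}r=\frac12.$$

For $0\le a\le b$, the Cauchy–Schwarz inequality gives

$$\big(r\theta(b/r)-r\theta(a/r)\big)^2\le(b-a)\int_a^b\theta'(\xi/r)^2\,d\xi.$$

We integrate against $dr/r$ and sum over the edges, obtaining $\int\mathcal E(f_r)\,dr/r\le\frac\ell2(1+\pi^2/\ell^2)\lambda$. Therefore

$$\int_0^\infty\Big(\mathcal E(f_r)+\frac{\pi^2}\ell\lambda n_r-(1+\eta)\lambda\|f_r\|^2\Big)\frac{dr}r\le0.$$

The integrand is nonnegative wherever $f_r=0$. Hence it is at most zero for some $r$ with $f_r\ne0$. For this $r$ we have $\mathcal E(f_r)\le(1+\eta)\lambda\|f_r\|^2$. Since $f_r$ is supported in $S$, we also have $\mathcal E(f_r)\ge\lambda\|f_r\|^2$, and so $n_r\le(2/\ell)\|f_r\|^2$. As $\|f_r\|_\infty^2|\operatorname{supp}f_r|\le e^{2\ell}n_r$, we may take $f=f_r/\|f_r\|$ and $M=2e^{2\ell}/\ell$. □

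The next lemma is the main estimate. Inequality (3.1) in its proof is a discrete form of the averaging in [Lieb 83].

**Lemma 3.2.** *Let $2\le k\le|S|$. Let $f,g\ge0$ be finitely supported unit vectors with $\operatorname{supp}f\subseteq S$. If*

$$\beta=1-\frac{\mathcal E(f)+\mathcal E(g)}{\lambda_{S,k}}$$

*is positive, then $\beta^2\le(k-1)\|f\|_\infty^2\|u_g\|^2$.*

*Proof.* For $z\in\Gamma$, the function $f_z(x)=f(x)g(zx)$ is supported in $S$. Consider the matrix indexed by $S$ with entries

$$Z(x,y)=\sum_zf_z(x)f_z(y)=f(x)f(y)\,u_g(x^{-1}y).$$

It is positive semidefinite and has trace $1$. Since $1-ab\le(1-a)+(1-b)$ for $a,b\le1$, we have

$$\operatorname{Tr}(ZL_S)=\frac1d\sum_{s\in X}\big(1-u_f(s)u_g(s)\big)\le\mathcal E(f)+\mathcal E(g).\tag{3.1}$$

Let $\Pi$ be the orthogonal projection onto the first $k-1$ eigenvectors of $L_S$. The matrix $L_S-\lambda_{S,k}(I-\Pi)$ is positive semidefinite, so (3.1) gives $\operatorname{Tr}(Z\Pi)\ge\beta$. By the Cauchy–Schwarz inequality for matrices,

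$$\beta^2\le(k-1)\sum_{x,y}Z(x,y)^2\le(k-1)\|f\|_\infty^2\sum_xf(x)^2\sum_yu_g(x^{-1}y)^2.$$

The last double sum equals $\|u_g\|^2$. □

## 4. An Upper Bound for Eigenvalue Ratios and Cheeger Ratios

Theorem 2.1 places part of a function on one coset. If the function has small energy, it must be almost as large on all nearby cosets, and so there can only be a few. This step is modeled on the deduction of Gromov's theorem in [Breuillard et al. 12].

**Lemma 4.1.** *For all $M\ge1$ and $0<c\le1$ there are $\delta>0$ and $C$ with the following property. Suppose that $f\ge0$ is a unit vector with support of size $n$, and that*

$$\|f\|_\infty^2\le M/n,\qquad\|u_f\|\ge c\sqrt n,\qquad\mathcal E(f)\le\delta/d.$$

*Then $\Gamma$ is $(C,n)$-nilpotent.*

*Proof.* Let $A=\{x:f(x)\ge c/(4\sqrt n)\}$, and write $f_1=f\mathbf 1_A$ and $f_2=f-f_1$. Then $\|f_2\|\le c/4$, and

$$u_f(w)-u_{f_1}(w)=\sum_xf_2(x)f(xw)+\sum_xf_1(x)f_2(xw).$$

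By Young's inequality, each term on the right has norm at most $\|f\|_1\|f_2\|\le c\sqrt n/4$. Hence $\|u_{f_1}\|\ge c\sqrt n/2$. Since $0\le u_{f_1}\le(M/n)u_{\mathbf 1_A}$, we obtain

$$|A|^3\ge Q(A)\ge n^3/K\ge|A|^3/K,\qquad K=4M^2/c^2.$$

In particular, $|A|\ge n/K$. Let $C_0,N,\Gamma_0,x_0$ be given by Theorem 2.1. It remains to bound the index of $\Gamma_0$.

For each right coset, define $F(\Gamma_0y)=\big(\sum_{x\in\Gamma_0y}f(x)^2\big)^{1/2}$. The squares of these numbers sum to $1$, and

$$F(\Gamma_0x_0)\ge\alpha:=\frac c{4\sqrt{KC_0}}.$$

For $s\in X$, the triangle inequality and (2.1) give

$$|F(\Gamma_0y)-F(\Gamma_0ys)|\le\sqrt{2(1-u_f(s))}\le\sqrt{2\delta}.$$

Put $m=\lfloor4/\alpha^2\rfloor+1$, and choose $\delta$ so that $m\sqrt{2\delta}\le\alpha/2$. The graph on the cosets with edges $\{\Gamma_0y,\Gamma_0ys\}$ is connected. If it had at least $m$ vertices, then $m$ of them would lie within distance $m$ of $\Gamma_0x_0$. Each would have $F\ge\alpha/2$, giving $\sum F^2\ge m\alpha^2/4>1$. Thus $[\Gamma:\Gamma_0]<m$, and we take $C=\max\{C_0,m\}$. □

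We can now prove the main theorem.

**Theorem 4.2.** *For every $k\ge2$ and $\varepsilon>0$ there are $\delta>0$ and $C$, depending only on $k$ and $\varepsilon$, with the following property. Suppose that a Cayley graph of $\Gamma$ of degree $d$ contains a finite set $S$ with $|S|\ge k$ and*

$$0<\lambda_S\le\delta/d,\qquad\lambda_{S,k}\ge(2+\varepsilon)\lambda_S.$$

*Then $\Gamma$ is $(C,|S|)$-nilpotent. In particular, $\Gamma$ is virtually nilpotent.*

*Proof.* We may assume $\varepsilon\le1$. Take $f$ and $M$ from Lemma 3.1 with $\eta=\varepsilon/4$, and let $n=|\operatorname{supp}f|\le|S|$. We apply Lemma 3.2 with $g=f$. Here

$$\beta\ge1-\frac{2+\varepsilon/2}{2+\varepsilon}\ge\frac\varepsilon6,$$

and so $\|u_f\|^2\ge\varepsilon^2n/(36kM)$. Also $\mathcal E(f)\le2\delta/d$. For small enough $\delta$, Lemma 4.1 applies. □

The theorem has content for finite groups as well. If $\Gamma$ is a nonabelian finite simple group of order greater than $\lfloor C\rfloor!$, then necessarily $N=\Gamma_0=\Gamma$. A set as in Theorem 4.2 must then contain at least a fraction $1/C$ of all vertices.

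The same threshold appears for Cheeger ratios.

**Theorem 4.3.** *For every $M\ge1$ and $\varepsilon>0$ there are $\delta>0$ and $C$ with the following property. Suppose that $S$ is finite, that $0<h_S\le\delta/d$, and that every nonempty $T\subseteq S$ with $|T|\le|S|/M$ has $h_T\ge(2+\varepsilon)h_S$. Then $\Gamma$ is $(C,|S|)$-nilpotent.*

*Proof.* Let $T_z=S\cap zS$, so that $\sum_z|T_z|=|S|^2$. An edge leaving $T_z$ either leaves $S$ from a vertex of $zS$, or leaves $zS$ from a vertex of $S$. Each alternative occurs $|S||\partial S|$ times as $z$ varies. Hence

$$\sum_z|\partial T_z|\le2|S||\partial S|=2dh_S|S|^2.$$

It follows that the sets $T_z$ of size at most $|S|/M$ have total size at most $2|S|^2/(2+\varepsilon)$. The remaining ones give

$$Q(S)=\sum_z|T_z|^2\ge\frac{\varepsilon|S|^3}{(2+\varepsilon)M}.$$

Now apply Lemma 4.1 to $f=\mathbf 1_S/\sqrt{|S|}$, for which $\|u_f\|^2=Q(S)/|S|^2$ and $\mathcal E(f)=h_S$. □

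For an amenable group, the *Følner function* is $\mathrm{Fol}(r)=\min\{|S|:h_S\le1/r\}$.

**Corollary 4.4.** *Suppose that $\Gamma$ is amenable and not virtually nilpotent. With $\delta=\delta(M,\varepsilon)$ as in Theorem 4.3, we have*

$$\mathrm{Fol}((2+\varepsilon)r)\ge M\cdot\mathrm{Fol}(r)\qquad\text{for all }r\ge d/\delta.$$

*Proof.* Let $S$ attain $\mathrm{Fol}((2+\varepsilon)r)$. By Theorem 4.3, it has a nonempty subset $T$ with $|T|\le|S|/M$ and $h_T<(2+\varepsilon)h_S\le1/r$. □

## 5. A Lower Bound from the Symmetric Groups

**Theorem 5.1.** *For each $m\ge3$, the group $\mathrm{Sym}(m^2)$ has a Cayley graph, of some degree $d$, containing a set $S$ of density $1/m$ such that*

$$0<\lambda_S\le h_S=\frac1{md},\qquad\lambda_{S,2}\ge2h_S,$$

*and $h_T\ge2(1-|T|/|S|)h_S$ for all nonempty $T\subseteq S$. Consequently, Theorem 4.2 is false for $\varepsilon=0$, and in Theorem 4.3 the factor $2+\varepsilon$ cannot be replaced by a constant less than $2$.*

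*Proof.* Let $n=m^2$, let $Y\le\mathrm{Sym}(n)$ be the stabilizer of the set $[m]=\{1,\dots,m\}$, and let $\sigma$ be the transposition $(m,m+1)$. We take

$$X=(Y\setminus\{e\})\cup\{\sigma\},\qquad S=\{x:1\in x([m])\}.$$

Then $d=|Y|$, and $S$ is a union of cosets $xY$ with density $m/n=1/m$.

Let $f$ be supported in $S$, and let $\bar f$ be its orthogonal projection onto $\mathbf 1_S$. Write $f=f_0+f_1$, where $f_0$ is obtained by averaging $f$ over each coset $xY$. Put $Bf(x)=f(x)-f(x\sigma)$. The operator $B$ is positive semidefinite with norm at most $2$, so

$$d\,\mathcal E(f)=|Y|\|f_1\|^2+\langle f,Bf\rangle\ge(|Y|-4n)\|f_1\|^2+\Big(1-\frac1{2n}\Big)\langle f_0,Bf_0\rangle.\tag{5.1}$$

Here we used $\|a+b\|^2\ge(1-\tau)\|a\|^2-\|b\|^2/\tau$ with $\tau=1/(2n)$.

Write $f_0(x)=F(x([m]))$, where $F$ is a function on $m$-sets. As $x$ runs through one coset, $x\sigma([m])$ is uniformly distributed over the $m(n-m)$ neighbors of $x([m])$ in the Johnson graph $J(n,m)$. Therefore

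$$\langle f_0,Bf_0\rangle=\frac{|Y|}{m(n-m)}\sum_{U\sim U'}(F(U)-F(U'))^2.$$

Each $m$-set containing $1$ has $n-m$ neighbors that do not contain $1$. Taking $f=\mathbf 1_S$, we find $dh_S=1/m$.

The $m$-sets containing $1$ span a copy of $J(n-1,m-1)$, whose combinatorial Laplacian has least nonzero eigenvalue $n-1$ [Brouwer et al. 89, Section 9.1]. Adding the contributions of the boundary edges and the inner edges, we get

$$\langle f_0,Bf_0\rangle\ge\frac{(n-m)+(n-1)}{m(n-m)}\|f_0-\bar f\|^2.$$

Now $(1-\frac1{2n})(2n-m-1)\ge2(n-m)$ and $|Y|-4n\ge1$. Thus (5.1) gives

$$d\,\mathcal E(f)\ge\frac2m\big(\|f_1\|^2+\|f_0-\bar f\|^2\big)=\frac2m\|f-\bar f\|^2.$$

The bound on $\lambda_{S,2}$ follows by the min–max principle, and the bound on $h_T$ follows by taking $f=\mathbf 1_T$.

Finally, fix $C$ and let $m>2C$. A subgroup $\Gamma_0$ of index at most $C<n$ is $\mathrm{Alt}(n)$ or $\mathrm{Sym}(n)$. A normal subgroup of $\Gamma_0$ of order at most $C|S|<n!/2$ is trivial. Hence $\mathrm{Sym}(n)$ is not $(C,|S|)$-nilpotent, although $d\lambda_S\le dh_S\to0$. □

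## 6. An Upper Bound Using Harmonic Cocycles

For many infinite groups the limiting ratio is in fact $1$. Following [Hua and Yadin 20], we use a harmonic cocycle in the argument of [Payne et al. 56]. The additional idea is to run one half of that argument with $t$ steps of the walk, so that a lemma of [Ozawa 18] can be used.

A *harmonic cocycle* for a unitary representation $U$ of $\Gamma$ on $\mathcal H$ is a map $b:\Gamma\to\mathcal H$ with $b(xy)=b(x)+U_xb(y)$ and $\sum_{s\in X}b(s)=0$. Let $\mu_t$ be the distribution of the lazy walk $\mathbf W=(I+W)/2$ after $t$ steps from $e$. We normalize a nonzero $b$ so that $\sum_w\mu_1(w)\|b(w)\|^2=1$. Then

$$\sum_w\mu_t(w)b(w)=0,\qquad\sum_w\mu_t(w)\|b(w)\|^2=t.$$

Define

$$\kappa_t=\sup_{\|\xi\|\le1}\frac1t\sum_w\mu_t(w)|\langle b(w),\xi\rangle|^2.$$

A group fails Shalom's *property $H_{\mathrm{FD}}$* exactly when it has a nonzero harmonic cocycle for a representation with no nonzero finite-dimensional subrepresentation. For such a cocycle, $\kappa_t\to0$. Both facts are in [Ozawa 18, Section 2].

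**Lemma 6.1.** *Let $b$ be a normalized harmonic cocycle. If $1\le k<|S|$, $t\ge1$ and $t^2d\lambda_{S,k}<1$, then*

$$\lambda_{S,k+1}-\lambda_{S,k}\le\frac{4\kappa_t\,\lambda_{S,k}}{(1-t^2d\lambda_{S,k})^2}.$$

*Proof.* We regard $\mathcal H$ as a real Hilbert space. Write $\lambda_i=\lambda_{S,i}$, and let $\phi_1,\dots,\phi_k$ be corresponding orthonormal eigenvectors, extended by zero. Put $\Delta_t=I-\mathbf W^t$, so that $\Delta_1=L/2$. Define the $\mathcal H$-valued functions

$$\psi_i=\phi_ib-\sum_{j\le k}\phi_ja_{ij},\qquad\text{where }a_{ij}=\sum_x\phi_i(x)\phi_j(x)b(x),$$

and $c_{t,i}=\Delta_t(\phi_ib)-(\Delta_t\phi_i)b$. Explicitly,

$$c_{t,i}(x)=\sum_w\mu_t(w)\phi_i(xw)\big(b(x)-b(xw)\big).$$

The vector $\sum_x\phi_j(x)c_{t,i}(x)$ is antisymmetric in $i$ and $j$, while $a_{ij}$ is symmetric. Using this, and then symmetrizing in $x$ and $xw$, we find

$$D_t:=\sum_i\langle\psi_i,c_{t,i}\rangle=\sum_i\langle\phi_ib,c_{t,i}\rangle=\frac12\sum_i\sum_w\mu_t(w)u_{\phi_i}(w)\|b(w)\|^2.$$

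If $w$ has word length at most $t$, then (2.1) and the triangle inequality give $u_{\phi_i}(w)\ge1-t^2d\lambda_k$. Hence

$$\frac{kt}2(1-t^2d\lambda_k)\le D_t\le\frac{kt}2.\tag{6.1}$$

Each coordinate of $\psi_i$ is supported in $S$ and orthogonal to $\phi_1,\dots,\phi_k$. Therefore

$$\lambda_{k+1}\|\psi_i\|^2\le\langle\psi_i,L\psi_i\rangle=\langle\psi_i,L(\phi_ib)\rangle=\lambda_i\|\psi_i\|^2+2\langle\psi_i,c_{1,i}\rangle.$$

Summing over $i$ gives

$$(\lambda_{k+1}-\lambda_k)\sum_i\|\psi_i\|^2\le2D_1\le k.\tag{6.2}$$

By harmonicity, $c_{t,i}(x)=-U_x\sum_w\mu_t(w)(\phi_i(xw)-\phi_i(x))b(w)$. We pair this with a unit vector, apply the Cauchy–Schwarz inequality, and sum over $x$. Since $\Delta_t\le t\Delta_1$ as operators, the result is

$$\|c_{t,i}\|^2\le2t\kappa_t\langle\phi_i,\Delta_t\phi_i\rangle\le t^2\kappa_t\lambda_k.$$

Thus $D_t^2\le kt^2\kappa_t\lambda_k\sum_i\|\psi_i\|^2$. With (6.2), this gives $(\lambda_{k+1}-\lambda_k)D_t^2\le k^2t^2\kappa_t\lambda_k$. The lemma now follows from (6.1). □

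## 7. A Dichotomy for Amenable Groups

Let $\Gamma$ be infinite and amenable. Up to translation there are only finitely many connected sets of each size, so $\lambda_S\to0$ forces $|S|\to\infty$. We may therefore define

$$R_k(G)=\limsup_{\lambda_S\to0}\frac{\lambda_{S,k}}{\lambda_S}.$$

It remains to estimate $R_k(G)$ when $\Gamma$ is virtually nilpotent. In that case there is an integer $D\ge1$, the *degree of growth*, such that

$$cr^D\le|B(r)|\le Cr^D\quad(r\ge1),\qquad H_t(e,e)\le Ct^{-D/2}\quad(t>0),$$

where $B(r)$ is the ball of radius $r$ [Bass 72, Varopoulos et al. 92]. In this section $c$ and $C$ denote positive constants that depend only on $G$.

**Lemma 7.1.** *If $\Gamma$ has polynomial growth of degree $D\ge1$, then $\lambda_{S,k}\le Ck^{2/D}\lambda_S$ for all finite $S$ and $2\le k\le|S|$. Moreover, $R_k(G)\ge ck^{2/D}$.*

*Proof.* For a finite set $A$, the restricted heat kernel $e^{-tL_A}$ is entrywise at most $H_t$. Taking traces, we have $ke^{-t\lambda_{A,k}}\le C|A|t^{-D/2}$. With $t=1/\lambda_{A,k}$, this gives

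$$\lambda_{A,k}\ge c(k/|A|)^{2/D}\qquad(1\le k\le|A|).\tag{7.1}$$

For $r\ge1$, let $g_r$ be the unit vector proportional to $\max\{r-|x|,0\}$, where $|x|$ is the word length. The volume bounds give $|\operatorname{supp}g_r|\le C_1r^D$ and $\mathcal E(g_r)\le C/r^2$. Hence $\lambda_{B(r)}\le C/r^2$, while $\lambda_{B(r),k}\ge ck^{2/D}/r^2$ by (7.1). Letting $r\to\infty$ proves the lower bound.

For the upper bound, take $f$ from Lemma 3.1 with $\eta=1$, and let $n=|\operatorname{supp}f|$. By (7.1) applied to the support of $f$, we have $2\lambda_S\ge\mathcal E(f)\ge cn^{-2/D}$. Define $r$ by $4kMC_1r^D=n$. Then $r^{-2}\le Ck^{2/D}\lambda_S$.

If $r<1$, then $\lambda_{S,k}\le2\le2r^{-2}$ and we are done. If $r\ge1$, then (2.2) gives $(k-1)\|f\|_\infty^2\|u_{g_r}\|^2<1/4$. Lemma 3.2 then forces $\beta<1/2$, that is,

$$\lambda_{S,k}<2\big(\mathcal E(f)+\mathcal E(g_r)\big)\le4\lambda_S+Cr^{-2}\le Ck^{2/D}\lambda_S.\qquad\square$$

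**Theorem 7.2.** *Let $G$ be a Cayley graph of an infinite finitely generated amenable group $\Gamma$. The following hold for all $k\ge2$.*

(i) *If $\Gamma$ has polynomial growth of degree $D$, then $ck^{2/D}\le R_k(G)\le Ck^{2/D}$.*

(ii) *If $\Gamma$ does not have polynomial growth, then $R_k(G)\le2$.*

(iii) *If $\Gamma$ does not have property $H_{\mathrm{FD}}$, then $R_k(G)=1$.*

*In particular, $\Gamma$ is virtually nilpotent if and only if $R_k(G)>2$ for some $k$.*

*Proof.* Statement (i) is Lemma 7.1, and (ii) follows from Theorem 4.2. For (iii) we use induction, starting from $R_1(G)=1$. If $R_k(G)=1$, then $\lambda_{S,k}\to0$ as $\lambda_S\to0$. Lemma 6.1 gives $R_{k+1}(G)\le1+4\kappa_t$ for every $t$, and the cocycle can be chosen so that $\kappa_t\to0$. □

An infinite finitely generated amenable group with property $H_{\mathrm{FD}}$ has a subgroup of finite index that maps onto $\mathbb Z$ [Shalom 04]. Thus (iii) applies whenever there is no such subgroup, as for the first Grigorchuk group. In these Cayley graphs, (1.1) fails for *every* set with sufficiently small Dirichlet eigenvalue.

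We do not know whether the bound in (ii) can always be lowered to $1$. The examples of Section 5 are finite groups of growing degree, so they do not decide this. The remaining cases are the groups of superpolynomial growth with property $H_{\mathrm{FD}}$. We also note that the constants in Section 4 are not explicit, because those in [Breuillard et al. 12] are not.
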